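# The Even-Cycle Transversal LP Has Integrality Gap at Most 4 in Planar Graphs

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

An instance of the *even-cycle transversal* problem (ECT) consists of a simple graph $G=(V,E)$ and vertex costs $c_v\ge 0$. We look for a cheapest set $S\subseteq V$ that meets every even cycle. Writing $x(C)$ for the sum of $x_v$ over the vertices of $C$, the standard relaxation is

$$\begin{aligned}\min\quad & c^Tx && (\mathrm P_{\mathrm{ECT}})\\ \text{s.t.}\quad & x(C)\ge 1\quad\text{for every even cycle } C,\\ & x\ge 0.\end{aligned}$$

This LP can be solved in polynomial time, since separation reduces to shortest odd paths [12, Section 29.11e].

In general graphs its integrality gap is $\Theta(\log |V|)$, by work of Fiorini, Joret and Pietropaoli [7] (see also [9]). The manuscript [3] bounds the gap in planar graphs by 12, and refines this to 9. It also conjectures that the gap is bounded in every proper minor-closed class, and proves this for unit costs. The best planar bound we know of is $47/7\approx 6.71$, due to Göke, Koenemann, Mnich and Sun [9]. For *uncrossable* families of cycles in planar graphs, Goemans and Williamson [8] obtained the bound 3, and Berman and Yaroslavtsev [2] obtained $12/5$. Even cycles do not form such a family.

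We prove the following for arbitrary non-negative costs.

- In planar graphs, the integrality gap of $(\mathrm P_{\mathrm{ECT}})$ is **at most 4** (Theorem 4.5). The worst-case planar gap is at least $20/9$ (Theorem 4.6).
- In $K_h$-minor-free graphs, the worst-case gap is $\Theta(\log h)$ (Theorem 2.6). This confirms the conjecture of [3].

Both upper bounds come with polynomial-time rounding algorithms. The exact planar gap remains open.

The algorithms of [3, 7, 9] are primal-dual, and handle parity through blended inequalities. We instead solve the LP first, and use its solution $x$ to change the problem: we hit *every* cycle with $x(C)\ge 1/2$, whatever its parity. The other cycles are nearly disjoint, and so minimal solutions have a simple structure. Parity returns in the planar analysis, where it forces many faces to have $x$-value well above $1/2$.

## 2 Heavy cycles and graphs excluding a minor

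Fix a feasible solution $x$ of $(\mathrm P_{\mathrm{ECT}})$. A cycle $C$ is *light* if $x(C)<1/2$, and *heavy* otherwise. Light cycles are odd. A *diamond* is a union of three internally disjoint paths with the same two ends. Two of these paths have the same parity, so every diamond contains an even cycle.

**Lemma 2.1.** *Two distinct light cycles share at most one vertex. A graph has no heavy cycle if and only if each of its blocks is a vertex, an edge or a light cycle.*

*Proof.* The union of two distinct cycles with two common vertices contains a diamond, and hence has $x$-value at least 1. For the second statement, every 2-connected graph other than a cycle contains a diamond. □

A *heavy transversal* is a vertex set meeting all heavy cycles. It is a feasible solution to ECT. If $S$ is an inclusion-wise minimal heavy transversal, then each $v\in S$ has a *witness*: a heavy cycle that meets $S$ only in $v$.

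Call a non-zero vector $w\ge 0$ *$\alpha$-good* for $G$ if $w(S)\le\alpha\, w^Tx$ for every minimal heavy transversal $S$ of $G$. The next lemma is the fractional local ratio method of Bar-Yehuda et al. [1].

**Lemma 2.2.** *Suppose that, for every induced subgraph of $G$ with a heavy cycle, we can find an $\alpha$-good vector in polynomial time. Then we can find, in polynomial time, a heavy transversal $S$ of $G$ with $c(S)\le\alpha\, c^Tx$.*

*Proof.* If there is no heavy cycle, return $\emptyset$. Otherwise take an $\alpha$-good $w$, and the largest $\lambda$ with $c':=c-\lambda w\ge0$. Some vertex $v$ has $c'_v=0$. Recurse on $G-v$ with costs $c'$, add $v$ to the result, and pass to a minimal heavy transversal $S$. By induction $c'(S)\le\alpha\, c'^Tx$. Adding $\lambda w(S)\le \alpha\lambda\, w^Tx$ gives the claim. □

### 2.1 Pockets and compression

It remains to find good vectors. Assume that $G$ has a heavy cycle. Delete the edges of all blocks without a heavy cycle, and then all isolated vertices. This does not change the set of heavy cycles. We now adapt the pockets of [8, 2] and the compression of [7, 3].

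A *pocket* $(P,s,t)$ consists of a 2-connected subgraph $P$ containing a heavy cycle, and distinct vertices $s,t$ of $P$, such that

- every edge of $G$ incident to a vertex of $P-\{s,t\}$ belongs to $P$, and
- $G$ has an $s,t$-path with no internal vertex in $P$.

An end-block of $G$ is a pocket. Let $s$ be its cut vertex (or any of its vertices, if it has none), and let $t$ be a neighbour of $s$ in the block.

A *piece* with ends $a,b$ is obtained from an $a,b$-path by replacing some edges by light cycles through their two endpoints. Each such cycle consists of two paths between these endpoints, its *handles*. A piece is *plain* if it is a path, and *twin* otherwise.

**Lemma 2.3.** *In polynomial time we can find a pocket $(P,s,t)$ and a 2-connected multigraph $R$ containing $s$ and $t$, such that $P$ arises from $R$ by replacing each edge by a piece, and one of the following holds.*

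*(a) $R$ consists of two parallel edges.*

*(b) $R$ is simple. The graph $R^+$, obtained by adding the edge $st$ if it is absent, is 3-connected and is a minor of $G$.*

*Proof.* Start with any pocket and $R=P$. Whenever we meet a pocket with fewer edges, we restart with it. As long as $R$ has at least three edges, apply the following steps.

If a vertex other than $s,t$ has degree 2, suppress it and concatenate its two pieces. If two edges are parallel, consider the union of their pieces, which is 2-connected. If this union has a heavy cycle, it is a smaller pocket; the required outside path exists because $R$ is 2-connected. Otherwise it is a light cycle, and we merge the two edges into one.

Suppose that we stop and (a) fails. Then $R$ is simple, and all vertices other than $s,t$ have degree at least 3. In particular, $R$ has at least four vertices. By the definition of a pocket, $R^+$ is a minor of $G$.

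Suppose that $\{a,b\}$ is a cut of $R^+$. Some component $Y$ of $R^+-\{a,b\}$ avoids $s$ and $t$. The edges incident to $Y$ form a graph whose blocks are arranged in a path from $a$ to $b$. By the degree condition, one of these blocks is not an edge. Apart from its two attachment vertices, all vertices of this block lie in $Y$ and have degree at least 3 within it. It therefore contains a diamond, and its pieces form a smaller pocket. Thus we eventually reach (a) or (b). □

Let $S$ be a minimal heavy transversal of $G$. An edge of $R$ is *cut* if $S$ contains a vertex of its piece other than the ends.

**Lemma 2.4.** *If an edge $ab$ of $R$ with piece $Q$ is cut, then $a,b\notin S$, and every $a,b$-path in $Q$ has exactly one vertex in $S$. Consequently, a cycle of $P$ that runs along a $k$-edge cycle of $R$ has at most $k$ vertices in $S$.*

*Proof.* Let $v\in S$ be an internal vertex of $Q$. Since $Q$ has no heavy cycle, a witness of $v$ consists of an $a,b$-path in $Q$ and an $a,b$-path $Z$ outside $Q$. The path $Z$ avoids $S$, so $a,b\notin S$.

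Suppose that some $a,b$-path $Y$ in $Q$ avoids $S$. Then $Q$ is twin, and the cycle $Y\cup Z$ is light. It shares a handle with a light cycle of $Q$, contradicting Lemma 2.1. Hence $S\cap V(Q)$ separates $a$ from $b$ in $Q$, and the witnesses show that no proper subset does. Such a set is a single cut vertex, or two vertices on opposite handles. This proves the first claim.

For the second claim, orient the cycle of $R$. Charge each of its vertices in $S$ to the next edge, which is not cut. □

In case (a) of Lemma 2.3, the incidence vector of any heavy cycle of $P$ is therefore 4-good. From now on we assume case (b).

### 2.2 Short diamonds

We need a version of [7, Lemma 4.1] with $\log h$ in place of $\log|V|$. The proof follows the familiar ball-growing argument for minors in graphs of large girth [5]; see [4] for closely related statements. We use the theorem of Kostochka [10] and Thomason [13]: for some $d=O(h\sqrt{\log h})$, every simple graph of minimum degree greater than $d$ has a $K_h$-minor. Let $r=O(\log h)$ be the least integer with $(4/3)^r>8d$.

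**Lemma 2.5.** *In a simple $K_h$-minor-free graph of minimum degree at least 3, we can find a diamond with at most $12r+3$ edges in polynomial time.*

*Proof.* A *cactus* is a connected graph without a diamond. We first show that at least a quarter of the vertices of a simple cactus have degree at most 2. Assume that it has at least two vertices, and $q$ cycles. Then $\sum_v(\deg v-2)=2q-2$ and $3q\le\sum_v\lfloor \deg v/2\rfloor$. Hence
$$\sum_v\Big(\deg v-2-\tfrac23\lfloor\deg v/2\rfloor\Big)<0.$$
Every term is at least $-1$, and those with $\deg v\ge3$ are at least $1/3$. The assertion follows.

In the given graph, choose a maximal set of centres at pairwise distance greater than $2r$. A breadth-first forest grown from the centres partitions the vertices into cells. Each cell has a spanning tree of depth at most $2r$, and contains the ball of radius $r$ about its centre. We find the desired diamond if three edges join two cells, or if two fundamental cycles in one cell share an edge.

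Suppose neither happens. Then every cell induces a cactus. Let $B_i$ be the ball of radius $i$ about a centre. For $1\le i\le r$, the vertices of $B_{i-1}$ have degree at least 3 in the cactus induced by $B_i$, so $|B_i|\ge\frac43|B_{i-1}|$. Each cell thus has more than $8d$ vertices. More than $2d$ edges leave it, and they reach more than $d$ other cells. Contracting the cells contradicts the choice of $d$. □

**Theorem 2.6.** *Let $h\ge4$. Given a $K_h$-minor-free graph with non-negative costs and a feasible $x$, we can find an even-cycle transversal of cost $O(\log h)\cdot c^Tx$ in polynomial time. The worst-case integrality gap on these graphs is $\Omega(\log h)$, even for unit costs.*

*Proof.* Arrange $12r+4$ copies of $R$ in a ring, identifying $t$ in each copy with $s$ in the next. The result is simple and has minimum degree at least 3. It is a subgraph of a graph obtained by gluing copies of $R^+$ onto the edges of a cycle, so it is $K_h$-minor-free. The diamond given by Lemma 2.5 is too small to go around the ring, and so lies in one copy of $R$.

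Choosing a path through each of its pieces gives a diamond of $P$, and hence an even cycle. By Lemma 2.4, the incidence vector of this cycle is $(12r+3)$-good. Lemma 2.2 now gives the upper bound.

The lower bound is the usual girth example (cf. [7, 3]). For large $h$ there is a cubic graph with $n<h$ vertices and girth $g=\Omega(\log h)$, $g\ge4$ [6]. Setting $x_v=1/g$ gives LP value at most $n/g$. In a subcubic graph without a diamond, the cycles are vertex-disjoint. Removing an even-cycle transversal $S$ therefore leaves at most $n+n/g$ edges. Thus $3|S|\ge n/2-n/g$, and $|S|\ge n/12$. □

## 3 Weighting the faces of a planar graph

Now let $G$ be planar, and embed $R^+$ in the sphere. Draw each piece along its edge of $R$ so that its light cycles bound faces. Every face $f$ of $R$ then corresponds to a face of $P$, bounded by a cycle $C_f$. We call $f$ light or heavy according to $C_f$, and an edge of $R$ plain or twin according to its piece. By Lemma 2.1, all edges of a light face are plain, and no two light faces share an edge.

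### 3.1 The weight vector

As in [8, 2], we put weight on all relevant faces at once. Let $w_v$ be the number of heavy faces $f$ with $v\in C_f$. Since $R$ has a heavy face, $w\ne0$. We will show that $w$ is 4-good.

A heavy face has $x(C_f)\ge1/2$. It would thus suffice for heavy faces to contain at most two vertices of $S$ on average. Counting arguments like those of [8, 2] leave an additive error beyond 2. We pay for this error with the amounts by which the values $x(C_f)$ exceed $1/2$.

### 3.2 The surplus of an edge

Give each edge $ab$ of $P$ the length $\ell(ab)=x_a+x_b$. Then $\ell(C)=2x(C)$ for every cycle $C$, so a cycle of length less than 2 is odd. For a face $f$ of $R$, define
$$\ell(f)=\ell(C_f),\qquad u(f)=\ell(f)-1,\qquad \rho(f)=\begin{cases}u(f)/\ell(f)&\text{if $f$ is heavy,}\\0&\text{if $f$ is light.}\end{cases}$$
Thus $f$ is heavy exactly when $u(f)\ge0$.

For an edge $e$ of $R$ on $f$, let $\ell_f(e)$ be the length of the part of $C_f$ in the piece of $e$. If $e$ lies between $f$ and $g$, its *surplus* is
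$$\operatorname{sur}(e)=2\rho(f)\ell_f(e)+2\rho(g)\ell_g(e)\ \ge 0.$$
In other words, each heavy face $f$ spreads $2u(f)$ over its edges in proportion to length. If $F$ is the number of heavy faces, then
$$4\,w^Tx=2F+\operatorname{sur}(E(R)).\tag{1}$$

Adjacent odd faces give rise to an even cycle. This fact is used in [3, 9] to choose dual variables. Here it bounds the surplus from below.

**Lemma 3.1.** *Let $e$ be an edge of $R$ between faces $f$ and $g$, where $\ell(f)<2$. Put $\sigma=\ell_f(e)$.*

*(a) If $\ell(g)<2$, then $e$ is plain and $u(f)+u(g)\ge2\sigma$.*

*(b) We have $16\operatorname{sur}(e)\ge14\sigma-1$.*

*(c) If $u(f)\ge7/9$, then $16\operatorname{sur}(e)\ge14\sigma$.*

*Proof.* The cycle $C_f$ is odd. Consider a light cycle in the piece of $e$, with handles $X\subseteq C_f$ and $Y\subseteq C_g$. Replacing $X$ by $Y$ makes $C_f$ even, so $\ell(Y)>\ell(X)$. It follows that $\ell_g(e)\ge\sigma$ in all cases.

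(a) If $e$ were twin, the same argument applied to $g$ would give $\ell(X)>\ell(Y)$. So $e$ is plain.

Now choose a subpath $Y$ of $C_g$ whose two ends lie on $C_f$, and which has no other vertex and no edge on $C_f$. Its ends divide $C_f$ into paths $X$ and $X'$. Name them so that $g$ lies in the face of the diamond $C_f\cup Y$ bounded by $X'\cup Y$. Then $C_g$ contains no edge and no internal vertex of $X$. In particular, the piece of $e$ has no edge in $X\cup Y$.

Suppose that $X\cup Y$ is odd. Exchanging $X$ and $Y$ between the odd cycles $C_f$ and $C_g$ gives two even cycles. Their total length is $\ell(f)+\ell(g)<4$, which is impossible. So $X\cup Y$ is even, and
$$\ell(f)+\ell(g)\ge\ell(X\cup Y)+2\sigma\ge2+2\sigma.$$

(b) If $\ell(g)\ge2$, then $\rho(g)\ge1/2$ and $\operatorname{sur}(e)\ge\sigma$. Otherwise (a) applies. The function $y/(1+y)$ is increasing and subadditive for $y\ge0$. Applying it to the positive parts of $u(f)$ and $u(g)$ gives $\rho(f)+\rho(g)\ge2\sigma/(1+2\sigma)$. Therefore
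$$16\operatorname{sur}(e)\ge\frac{64\sigma^2}{1+2\sigma}=14\sigma-1+\frac{(6\sigma-1)^2}{1+2\sigma}.$$

(c) Here $\rho(f)\ge7/16$. □

## 4 Analysis

Fix a minimal heavy transversal $S$ of $G$. Obtain $\Gamma$ from $R$, and $\Gamma^+$ from $R^+$, by subdividing each cut edge once. We identify the faces of $\Gamma$ with those of $R$. Let $T$ consist of $S\cap V(R)$ and the subdividing vertices. By Lemma 2.4, $|S\cap C_f|$ equals the number $|T\cap f|$ of vertices of $T$ on the boundary of $f$. In particular, $T\neq\emptyset$.

By (1), the inequality $w(S)\le4\,w^Tx$ is equivalent to
$$\varphi:=\sum_{f\text{ heavy}}\big(|T\cap f|-2\big)\ \le\ \operatorname{sur}(E(R)).\tag{2}$$
We first attribute $\varphi$ to certain components of $\Gamma-T$. We then find enough surplus near each of them.

### 4.1 Deficits

A *petal* at $v\in T$ is a light face whose only vertex in $T$ is $v$. The rest of its boundary lies in one component of $\Gamma-T$. For a component $K$ of $\Gamma-T$, define the following.

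- $N(K)\subseteq T$ is the set of neighbours of $K$.
- $m(v,K)$ is the number of edges between $v$ and $K$.
- $\mu(v,K)$ is $m(v,K)$ minus the number of petals at $v$ that meet $K$.
- $\kappa(K)\ge1$ is the number of faces of the plane graph $K$ that contain a vertex of $N(K)$.

Petals are edge-disjoint, so $\mu(v,K)\ge m(v,K)/2$. In particular, $\mu(v,K)\ge1$ for $v\in N(K)$. Call $K$ *outer* if it contains $s$ or $t$.

**Lemma 4.1.** *Let $v\in T\setminus\{s,t\}$. Then $\mu(v,K)\ge2$ for some component $K$, or $v$ is adjacent to two outer components.*

*Proof.* Let $\bar v=v$ if $v\in V(R)$. Otherwise let $\bar v$ be a vertex of $S$ in the piece that $v$ represents. Take a witness $C$ of $\bar v$. Its edges in $P$ run along a cycle or an $s,t$-path of $\Gamma$ that meets $T$ only in $v$. If the two neighbours of $v$ on this cycle or path lie in different components, then both components are outer.

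Otherwise they lie in one component $K$, and $m(v,K)\ge2$. Suppose that $\mu(v,K)=1$. Then $m(v,K)=2$, and a petal $f$ uses both edges. Since the edges of $f$ are plain, $C-\bar v$ and $C_f-\bar v$ are distinct paths in $G-S$ with the same ends. Their union contains a cycle that uses an edge of $C_f$. This cycle avoids $S$, so it is light and differs from $C_f$. This contradicts Lemma 2.1. □

*Assign* each $v\in T\setminus\{s,t\}$ to one non-outer component $K$ with $\mu(v,K)\ge2$, if there is one. Let $a(K)$ be the number of vertices assigned to $K$. The *deficit* of a non-outer component is
$$\delta(K)=4-2\kappa(K)+2a(K)-\sum_{v\in N(K)}\mu(v,K).$$

**Lemma 4.2.** *We have $\varphi\le\sum_{K\text{ non-outer}}\delta(K)$.*

*Proof.* Let $z(K)$ be the number of faces of $\Gamma$ whose boundary lies in $K$. These are the faces of $K$ that contain no vertex of $N(K)$. Hence $|E(K)|-|V(K)|=z(K)+\kappa(K)-2$. Summing over all faces of $\Gamma$ and using Euler's formula, we get
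$$\begin{aligned}\sum_f\big(|T\cap f|-2\big)&=\sum_{v\in T}\deg_\Gamma v-2\big(|E(\Gamma)|-|V(\Gamma)|+2\big)\\&=2|T|-4-\sum_K\Big(\sum_v m(v,K)+2\big(z(K)+\kappa(K)-2\big)\Big).\end{aligned}$$
Omitting a light face raises the left side by 2 if the face avoids $T$, and by 1 if it is a petal. Omitting any other light face does not raise it. Thus
$$\varphi\le2|T|-4+\sum_K\Big(4-2\kappa(K)-\sum_v\mu(v,K)\Big).$$
Each vertex of $T$ contributes 2 to $2|T|$. For assigned vertices, this is included in the deficits. For unassigned vertices other than $s,t$, it is cancelled by the $\mu$-terms of the outer components, by Lemma 4.1. What remains is at most 2 for each outer component and for each vertex of $T\cap\{s,t\}$. There are at most two of these in total, so the term $-4$ covers them. □

### 4.2 Components of positive deficit

Call a non-outer component $K$ *bad* if $\delta:=\delta(K)>0$. Fix a bad $K$, and put $N=N(K)$. The definition of the deficit shows that $\kappa(K)=1$, and that one of two cases holds.

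- $\delta=2$, and every $v\in N$ is assigned to $K$ and has $\mu(v,K)=2$.
- $\delta=1$, and the same is true except for one vertex $v$, which has $\mu(v,K)\in\{1,3\}$.

The vertices $s$ and $t$ are never assigned, so at least one of them lies outside $V(K)\cup N$.

Let $H$ be the plane graph formed by $K$, $N$ and the edges between them. A face of $H$ is a *hole* if it has at least three vertices of $N$ on its boundary. The faces of $\Gamma$ that lie in the other faces of $H$ are the *inner faces* of $K$. Let $E_K$ be the set of edges of $R$ on inner faces.

**Lemma 4.3.** *A face of $H$ that is not a hole is either a face of $\Gamma^+$, or is split into two faces of $\Gamma^+$ by an edge of $\Gamma$ joining its two vertices in $N$. There is at least one hole. The sets $E_K$ of distinct bad components are disjoint.*

*Proof.* Suppose that a face of $H$ other than a hole has a vertex of $\Gamma$ in its interior. Then it has such a vertex $y\in V(R)$, because the neighbours of a subdividing vertex outside $H$ are also outside $H$. Every path in $\Gamma^+$ from $y$ to $K$ passes through one of the at most two vertices of $N$ on this face. But $R^+$ is 3-connected, so it has three internally disjoint paths from $y$ to any vertex of $K$. This is a contradiction.

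The face can therefore contain only an edge joining its two vertices in $N$. This edge is not $st$, since $s$ and $t$ are not both in $N$. One of $s,t$ lies outside $H$, and hence in a hole.

Every inner face of $K$ meets $K$ and no other component of $\Gamma-T$. An edge of $E_K$ either has an end in $K$, or has inner faces of $K$ on both sides. This gives disjointness. □

We next describe how the holes are joined. Form a bipartite multigraph whose nodes are the vertices of $N$ and the faces of $H$ incident to them. It has one edge for each corner of a face at a vertex of $N$, and so has $m=\sum_v m(v,K)$ edges. These faces subdivide the single face of $K$ that contains $N$. Hence the multigraph is connected, and by Euler's formula there are $m-|N|+1$ of these faces. With $m+1$ nodes and $m$ edges, the multigraph is a tree.

The petals meeting $K$ are leaves of this tree. Delete them, and call the remaining tree $\Phi$. A vertex $v\in N$ has degree $\mu(v,K)$ in $\Phi$, and the holes are the face nodes of degree at least 3. Let $\tau\ge1$ be the number of holes, and let $B\ge3\tau$ be the sum of their degrees.

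A face that is a leaf of $\Phi$ has exactly one vertex in $T$ and is not a petal. It is thus a heavy inner face. Let $n_1$ be the number of such leaves. The tree has at least $2+B-2\tau$ leaves, of which at most $2-\delta$ belong to $N$. Therefore
$$n_1\ge B-2\tau+\delta\ \ge\ 1+\delta.\tag{3}$$

A *corridor* is a path in $\Phi$ between two holes whose internal nodes all have degree 2. Let $\gamma$ be the number of corridors. If no vertex of $N$ has degree 3, then $\gamma=\tau-1$. Otherwise $\delta=1$, there is only one such vertex, and $\gamma\ge\tau-3$. In both cases
$$\gamma\ge\tau-5+2\delta.\tag{4}$$

A corridor is *direct* if its only internal node is a vertex of $N$. It is *heavy* if one of its internal face nodes contains a heavy inner face. In any other corridor, all internal face nodes are light faces of $\Gamma$, because the two halves of a split face cannot both be light. Moreover, there is only one such node. Otherwise some vertex of $N$ would lie between two of them, and all faces of $H$ around this vertex would be light, although consecutive ones share an edge. We call this single light face a *connector*.

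### 4.3 Paying for a deficit

**Lemma 4.4.** *Every bad component $K$ satisfies $\operatorname{sur}(E_K)\ge\delta(K)$.*

*Proof.* Let $n$ be the number of heavy inner faces, and let $U$ be the sum of $u(f)$ over them. These faces contribute $2U$ to $\operatorname{sur}(E_K)$, so we may assume $U<1$. Then every inner face has length less than 2.

For $e\in E_K$, put $\sigma(e)=\ell_f(e)$, where $f$ is an inner face at $e$. By Lemma 3.1(a), this does not depend on the choice of $f$. In view of Lemma 3.1(b), we look for a set of edges with large total $\sigma$ and small cardinality. Recall that inner faces are faces of the 3-connected graph $R^+$, in which two faces share at most one edge.

**Total length.** Let $A_0$ be the set of edges of $R$ on heavy inner faces. Each such face shares an edge with at most $n-1$ others. By Lemma 3.1(a), the edges counted twice in $\sum\ell(f)=n+U$ have total $\sigma$ at most $(n-1)U/2$. Hence
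$$\sigma(A_0)\ge n-\frac{(n-3)U}{2}\ge\frac{n+1+\delta}{2}.$$
For $n\ge3$, the last step uses $U<1$ and $\delta\le2$. Otherwise (3) gives $n=2$ and $\delta=1$, and the step is immediate.

Consider a light inner face $L$. Let $f_1,\dots,f_j$ be the heavy inner faces with which it shares an edge. Let $M(L)$ be the total $\sigma$ of its edges outside $A_0$. By Lemma 3.1(a),
$$M(L)\ge1+u(L)-\frac12\sum_{i=1}^j\big(u(L)+u(f_i)\big).$$
If $j\ge2$, then $M(L)\ge1-U/2>1/2$, since $u(L)<0$. If $j=1$, then $M(L)\ge1-u(f_1)$, since $u(L)+u(f_1)\ge0$.

We *keep* $L$ if $j\ge2$, or if $j=1$, $u(f_1)\le7/9$ and $L$ is not a connector. All other light inner faces are *dropped*. A kept face has $14M(L)\ge 28/9>3$, and a kept connector has $14M(L)\ge7$.

Let $k$ be the number of kept faces. Write $\gamma=\gamma_0+\gamma_1+\gamma_2$, where

- $\gamma_0$ counts the corridors that are direct or have a dropped connector,
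- $\gamma_1$ counts those with a kept connector, and
- $\gamma_2$ counts the heavy corridors.

Different corridors have disjoint sets of internal nodes, so $n\ge n_1+\gamma_2$.

Call the heavy inner faces and the kept faces *active*, and let $A$ be the set of edges of $R$ on active faces. Since light faces are edge-disjoint,
$$14\,\sigma(A)\ge7(n+1+\delta)+3k+4\gamma_1.\tag{5}$$

Let $A'$ consist of the edges of $A$ that lie on no dropped face. An edge of $A\setminus A'$ lies between a heavy inner face $f$ and a dropped face with $j=1$. Either $u(f)>7/9$, and Lemma 3.1(c) applies, or the dropped face is a connector. The latter happens for at most $\gamma_0$ edges. Applying Lemma 3.1(b) to those edges and to $A'$ gives
$$16\operatorname{sur}(E_K)\ge14\,\sigma(A)-|A'|-\gamma_0.\tag{6}$$

**Number of edges.** A hole of degree $b$ is an open disc, and its boundary walk visits $b$ vertices of $N$, once each. They divide the walk into $b$ subwalks, which we call *segments*. The internal vertices of a segment lie in $K$, and all their edges in $\Gamma^+$ belong to $H$. Hence each segment runs along a single face of $R^+$.

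We build a plane graph $D$ whose $n+k+B$ vertices are the active faces and the segments. Reserve a small disc around each vertex of $N$. Outside these discs, represent an active face by its interior, and a segment by a thin strip along it inside its hole. There are three kinds of edges.

1. For each $e\in A'$, draw an edge across $e$ (across one of its halves, if $e$ is cut). It joins an active face to another active face or to a segment. No two of these edges are parallel, because two faces of $R^+$ share at most one edge.
2. Inside each hole of degree $b$, draw a triangulated polygon on its segments. This has $2b-3$ edges.
3. For each corridor counted by $\gamma_0$, draw three edges between segments of its two holes. For a direct corridor, use the disc around its vertex of $N$. Otherwise use the dropped connector together with the discs around its two vertices in $N$. This region contains no other edge of $D$. Its boundary meets two segments of one hole, followed by two segments of the other. Three of the four possible edges can therefore be drawn in it without crossings.

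Different corridors use disjoint regions. They also join different pairs of holes, since $\Phi$ is a tree. Thus $D$ is simple and planar, and
$$|A'|+(2B-3\tau)+3\gamma_0\le3(n+k+B)-6.\tag{7}$$

**Combining the bounds.** From (5), (6) and (7), then $n\ge n_1+\gamma_2$, and finally (3) and (4), we obtain
$$\begin{aligned}16\operatorname{sur}(E_K)&\ge4n+2\gamma_0+4\gamma_1-B-3\tau+7\delta+13\\&\ge4n_1+2\gamma-B-3\tau+7\delta+13\\&\ge3(B-3\tau)+15\delta+3.\end{aligned}$$
Since $B\ge3\tau$ and $\delta\le2$, this exceeds $16\delta$. □

Lemmas 4.2, 4.3 and 4.4 together give
$$\varphi\le\sum_{K\text{ bad}}\delta(K)\le\sum_{K\text{ bad}}\operatorname{sur}(E_K)\le\operatorname{sur}(E(R)),$$
which is (2). So $w$ is 4-good in case (b) of Lemma 2.3. We found a 4-good vector for case (a) in Section 2.1. Both vectors can be computed in polynomial time, and Lemma 2.2 yields our main result.

**Theorem 4.5.** *Given a planar graph with non-negative vertex costs $c$ and a feasible solution $x$ of $(\mathrm P_{\mathrm{ECT}})$, we can find an even-cycle transversal of cost at most $4\,c^Tx$ in polynomial time. In particular, the integrality gap of $(\mathrm P_{\mathrm{ECT}})$ in planar graphs is at most 4.*

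### 4.4 A lower bound

The graphs $K_{2,n}$, with expensive vertices on the small side, have gap tending to 2. Parity allows a larger gap.

**Theorem 4.6.** *There are vertex-weighted planar graphs on which the integrality gap of $(\mathrm P_{\mathrm{ECT}})$ is at least $20/9-o(1)$.*

*Proof.* Let $W$ be a $k\times k$ parallelogram of hexagons in the hexagonal lattice. If $W$ has $n$ vertices, then it has $m=3n/2-O(\sqrt n)$ edges. Every cycle of the lattice other than a hexagon has at least 10 edges.

The hexagons are the bounded faces of $W$, so their edge sets are linearly independent over $\mathrm{GF}(2)$ (see [11]). Hence some edge set $J$ meets each hexagon an odd number of times. Subdivide the edges of $J$ twice and all other edges once. Every hexagon becomes an odd cycle.

On each original edge, give one subdividing vertex cost 1 and $x$-value $1/10$. Give all other vertices cost $m$ and $x$-value 0. This $x$ is feasible and has cost $m/10$.

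A transversal of cost less than $m$ corresponds to a set of edges of $W$ whose removal leaves no diamond. Since $W$ is subcubic, the remaining cycles are vertex-disjoint, and there are at most $n/6$ of them. So at most $7n/6$ edges remain. The gap is therefore at least
$$\frac{m-7n/6}{m/10},$$
which tends to $20/9$ as $k$ grows. □
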